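\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lev}{\mathcal{L}}

\title{A block coordinate method with optimal complexity for nonconvex multiobjective optimization under H\"older conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of computing an $\epsilon$-Pareto stationary point of a nonconvex multiobjective problem at which no objective is worse than at the initial point. The block coordinate method of Santa Cruz Calder\'on, Matos Ascona, Amaral and Souza relies on steps in all the variables, and its iteration bound is at least $\max\{K_*,K_0\}$, where $K_*$ is determined by the H\"older conditions on the blocks and $K_0$ by a joint H\"older condition. We give a method that changes one block, or at most $r$ variables, per iteration, where $r$ is the number of objectives. Under weaker assumptions, and without knowing any constant, it meets the earlier bound and also stops within $K_*+3\kappa\ln(1+K_0/\kappa)$ iterations, where $\kappa=O(M^2\epsilon^{-2}\ln r)$ and $M$ bounds the partial gradients on the initial level set. Thus, when this set is bounded or the objectives are bounded below, the exponent of $\epsilon$ depends on the blocks alone, and joint smoothness enters only through a logarithm. For fixed $r\geq2$, we prove a matching lower bound, logarithm included, for all randomized first-order methods. We also bound the number of gradient evaluations in terms of averages of the block constants.
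\end{abstract}

\noindent\textbf{Keywords:} Multiobjective optimization; block coordinate descent; H\"older conditions; worst-case complexity; lower bounds; Pareto stationarity.

\noindent\textbf{MSC Classification:} 90C29, 90C26, 90C60, 65K05.

\section{Introduction}\label{sec:intro}

The subject of this paper is the simultaneous minimization of $r\geq2$ nonconvex functions $f_1,\dots,f_r$ by methods that change few variables at a time. A multiobjective descent method started at $x^0$ returns a point with two properties: it is approximately Pareto stationary, and no objective is larger there than at $x^0$. The second property is what separates the problem from a scalar one, since the first can be obtained by minimizing one objective and ignoring the others. We ask how the cost of obtaining both depends on the smoothness of the objectives along the blocks of variables.

For Lipschitz continuous gradients, the steepest descent method of Fliege and Svaiter \cite{FS00} needs $O(\epsilon^{-2})$ iterations \cite{FVV19}. For H\"older exponent $\beta$, the order becomes $O(\epsilon^{-(1+\beta)/\beta})$ \cite{CDM22,PG25}. Sampaio \cite{Sam26} transferred the scalar lower bound of Carmon, Duchi, Hinder and Sidford \cite{CDHS20} to several objectives, in the Lipschitz case and for the Euclidean stationarity measure. These results are all expressed through smoothness constants on the whole space.

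With one objective, block methods admit bounds that involve only the constants of the blocks, which may be far smaller. This was shown by Nesterov \cite{Nes12} for convex problems, and under H\"older conditions by Maia and Gutman \cite{MG25} and by Amaral, Andreani, Secchin and Silva \cite{AASS26}.

With several objectives, Tran and Vicente \cite{TV26} analyzed a stochastic block method that targets a fixed weighted sum, and thus does not protect each objective. The work closest to ours is that of Santa Cruz Calder\'on, Matos Ascona, Amaral and Souza \cite{SMAS26}. They proved that single-block steps that increase no objective can stall at nonstationary points, and added a step in all the variables to escape from such points. Their main theorem \cite[Theorem~4.2]{SMAS26} gives $O(\epsilon^{-(1+\beta)/\beta})$ iterations, where $\beta$ is the smallest exponent among those of the blocks and that of the whole space. Because the latter is included, the bound is no better than that of a method without blocks, and the same holds for their count of gradients. Amaral, Assun\c{c}\~ao, Krulikovski and Souza \cite{AAKS26} extended the approach to composite problems, again with global constants, and left bounds in terms of block constants as a question \cite[Remark~4]{AAKS26}.

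Our approach is to use the decrease already obtained as a reserve. Once every objective lies below its initial value by some $\delta>0$, a block step may increase some objectives, provided that it improves a smooth substitute for $\delta$. When the partial gradients are bounded by $M$, this allows steps of length proportional to $\epsilon\delta/M^2$, so that the reserve grows geometrically until the smoothness of the blocks becomes the only restriction. Joint steps serve only to build a small initial reserve, and each of them needs to change at most $r$ variables. Our results are as follows.
\begin{itemize}
\item We prove an iteration bound that never exceeds that of \cite{SMAS26} and in which, for finite $M$, the joint constants appear only inside a logarithm (Theorem~\ref{thm:iter}). If $\beta_*$ is the smallest exponent of the blocks, the order is $O(\epsilon^{-(1+\beta_*)/\beta_*})$ for $\beta_*<1$ and $O(\epsilon^{-2}\ln(1/\epsilon))$ for $\beta_*=1$, whatever the joint exponent. There are problems covered by \cite{SMAS26} for which this lowers the exponent by an arbitrary amount (Remark~\ref{rem:example}).
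\item We bound the number of gradient evaluations in terms of an average over the blocks (Theorem~\ref{thm:eval}). A randomized variant does so for the Euclidean measure in the Lipschitz case, with a possible saving of order $n/\ln n$ in dimension $n$ (Theorem~\ref{thm:euclid}).
\item We show that, under our assumptions and for fixed $r$, the iteration bound is optimal up to a constant factor, even among randomized methods that use full gradients (Theorem~\ref{thm:lower}). The logarithm, which has no scalar counterpart, is necessary already for two objectives that are bounded below (Corollary~\ref{cor:lower}).
\end{itemize}
Every iterate of our method improves all the objectives with respect to $x^0$, but not necessarily with respect to the previous iterate. Nonmonotone acceptance was suggested, without analysis, in \cite{SMAS26}. A fully monotone version, with the weaker bound $K_0$, is described in Remark~\ref{rem:monotone}.

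Several tools come from earlier work. Our merit function is a barrier in the tradition of Huard's method of centers \cite{Hua67}, and block steps on such potentials were used for convex problems by Grigoriadis and Khachiyan \cite{GK94}. Block methods for compositions $h(F(x))$ were analyzed in \cite{NESV25}, with bounds that grow as a power of the Lipschitz constant of $\nabla h$, which is infinite for our merit function. Sparse descent directions are familiar from linearly constrained problems \cite{TY09,RMS23}. The lower bound builds on the chain of \cite{CDHS20}, with geometrically varying scales as in \cite{YFL23}.

Section~\ref{sec:prelim} fixes the notation and the assumptions, and Section~\ref{sec:method} describes the method. Section~\ref{sec:analysis} contains the upper and lower bounds. Section~\ref{sec:concl} concludes, and Appendix~\ref{app:chain} constructs the function behind the lower bounds.

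\section{Preliminaries}\label{sec:prelim}

Here we state the problem, define what counts as an approximate solution, and list our hypotheses.

\subsection{Notation and problem formulation}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, sum and maximum norms, $\one$ for a vector of ones, and $\Delta^{r-1}$ for the unit simplex of $\R^r$. Vector inequalities hold entry by entry. The problem is
\[
\min_{x\in\R^n}\ F(x)=(f_1(x),\dots,f_r(x)),
\]
where $r\geq2$ and each $f_i$ is of class $C^1$. Given the initial point $x^0$, let
\[
d(x):=F(x^0)-F(x),\qquad \Lev:=\{x\in\R^n:\ d(x)\geq0\},\qquad p:=\lceil\log_2r\rceil .
\]
Following \cite{SMAS26}, the variables are split into $q$ \emph{proper blocks} of sizes $n_1,\dots,n_q$. The matrix $U_j\in\R^{n\times n_j}$ collects the columns of the identity that belong to block $j$, and $\nabla_{(j)}f_i:=U_j^T\nabla f_i$. The index $j=0$ is reserved for joint steps, which may involve several blocks.

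\subsection{Stationarity measures}

We use the measure of \cite{SMAS26} and its Euclidean version,
\[
G(x):=\min_{\gamma\in\Delta^{r-1}}\Big\|\sum_{i=1}^r\gamma_i\nabla f_i(x)\Big\|_\infty,\qquad
G_{\mathrm E}(x):=\min_{\gamma\in\Delta^{r-1}}\Big\|\sum_{i=1}^r\gamma_i\nabla f_i(x)\Big\| .
\]
They vanish exactly at the Pareto stationary points, and $G\leq G_{\mathrm E}\leq\sqrt n\,G$.

\begin{definition}
A point $x$ is an \emph{$\epsilon$-solution} if $x\in\Lev$ and $G(x)\leq\epsilon$.
\end{definition}

The output of the method of \cite{SMAS26} is an $\epsilon$-solution.

\subsection{Assumptions}

\begin{assumption}\label{as:holder}
There are $L_{i,j}>0$ and $\beta_{i,j}\in(0,1]$, for $1\leq i\leq r$ and $0\leq j\leq q$, such that, for all $i$ and $x\in\R^n$,
\begin{equation}\label{eq:block}
f_i(x+U_js)\leq f_i(x)+\langle\nabla_{(j)}f_i(x),s\rangle+L_{i,j}\|s\|^{1+\beta_{i,j}}
\end{equation}
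whenever $j\geq1$ and $s\in\R^{n_j}$, and
\begin{equation}\label{eq:joint}
f_i(x+s)\leq f_i(x)+\langle\nabla f_i(x),s\rangle+L_{i,0}\|s\|_1^{1+\beta_{i,0}}
\end{equation}
whenever $s\in\R^n$ has at most $r$ nonzero entries.
\end{assumption}

\begin{assumption}\label{as:gap}
There is $D>0$ such that $\min_i d_i(x)\leq D$ for all $x\in\R^n$.
\end{assumption}

\begin{remark}\label{rem:weaker}
The hypotheses of \cite{SMAS26} imply both assumptions, with the same $L_{i,j}$ and $\beta_{i,j}$. There, \eqref{eq:joint} is required for every $s\in\R^n$, with the smaller norm $\|s\|$, and some objective $f_{i_0}$ has a lower bound $f_{\mathrm{low}}$, so that one may take $D=f_{i_0}(x^0)-f_{\mathrm{low}}$. The quantity $\sup_x\min_id_i(x)$ is the merit function of \cite{TFY24} evaluated at $x^0$.
\end{remark}

Throughout, $M\in(0,\infty]$ satisfies
\[
\|\nabla_{(j)}f_i(x)\|\leq M,\qquad x\in\Lev,\quad 1\leq i\leq r,\quad 1\leq j\leq q .
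\]
This is no restriction, since $M=\infty$ is allowed. A finite $M$ exists if $\Lev$ is bounded, and also under the next assumption, which we invoke only where stated.

\begin{assumption}\label{as:all}
There is $\bar D>0$ such that $d_i(x)\leq\bar D$ for all $i$ and $x\in\R^n$.
\end{assumption}

\begin{lemma}\label{lem:M}
Under Assumptions~\ref{as:holder} and~\ref{as:all}, for all $x\in\Lev$, all $i$ and $j\geq1$,
\[
\|\nabla_{(j)}f_i(x)\|\leq2\big(L_{i,j}\bar D^{\beta_{i,j}}\big)^{1/(1+\beta_{i,j})}.
\]
\end{lemma}

\begin{proof}
Since $x\in\Lev$, no step from $x$ decreases $f_i$ by more than $\bar D$. A step of length $t$ along $-\nabla_{(j)}f_i(x)$ in \eqref{eq:block} therefore gives $t\|\nabla_{(j)}f_i(x)\|\leq\bar D+L_{i,j}t^{1+\beta_{i,j}}$. Choose $t$ so that the last two terms are equal.
\end{proof}

\section{The method}\label{sec:method}

We first introduce the merit function and the joint direction, and then combine them into an algorithm.

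\subsection{The merit function and the joint subproblem}

For $d\in\R^r$ with $d>0$, define
\[
\psi(d):=\Big(\sum_{i=1}^rd_i^{-p}\Big)^{-1/p},\qquad
Z(d):=\sum_{i=1}^rd_i^{-p-1},\qquad
\gamma_i(d):=\frac{d_i^{-p-1}}{Z(d)},
\]
so that $\gamma(d)\in\Delta^{r-1}$. For all other $d$, let $\psi(d):=0$. The merit function, which the method increases, is $\Psi(x):=\psi(d(x))$. Note that $\Psi(x)>0$ if and only if $F(x)<F(x^0)$.

\begin{lemma}\label{lem:psi}
The function $\psi$ is nondecreasing in each argument. Moreover:
\begin{enumerate}
\item[(a)] $\frac12\min_id_i\leq\psi(d)\leq\min_id_i$ for $d>0$;
\item[(b)] $\psi(d)^{p+1}Z(d)\geq\frac12$ for $d>0$;
\item[(c)] $\psi(d+a\one)\geq\psi(d)+a/2$ for $a>0$, if $d>0$ or $d=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity is clear, and $r^{-1/p}\geq\frac12$ by the choice of $p$.
\begin{enumerate}
\item[(a)] The sum $\sum_id_i^{-p}$ lies between its largest term and $r$ times that term.
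\item[(b)] The numbers $y_i:=(\psi(d)/d_i)^p$ add up to $1$. By convexity, $\psi(d)^{p+1}Z(d)=\sum_iy_i^{1+1/p}\geq r^{-1/p}$.
\item[(c)] For $d=0$, use (a). On the positive orthant, the derivative of $\psi$ along $\one$ is $\psi^{p+1}Z$, and (b) applies.\qedhere
\end{enumerate}
\end{proof}

The joint steps use the steepest common descent direction for the norm $\|\cdot\|_1$. The next lemma shows that this direction can be chosen sparse.

\begin{lemma}\label{lem:sparse}
For each $x\in\R^n$ there is $u(x)\in\R^n$, with at most $r$ nonzero entries, such that $\|u(x)\|_1\leq1$ and $\langle\nabla f_i(x),u(x)\rangle\leq-G(x)$ for all $i$.
\end{lemma}

\begin{proof}
Let $J\in\R^{r\times n}$ be the Jacobian of $F$ at $x$. By the minimax theorem,
\[
\min_{\|u\|_1\leq1}\ \max_{\gamma\in\Delta^{r-1}}\langle\gamma,Ju\rangle
=\max_{\gamma\in\Delta^{r-1}}\big(-\|J^T\gamma\|_\infty\big)=-G(x).
\]
Let $\bar u$ attain the minimum. The linear program
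\[
\min\ \langle\one,u^++u^-\rangle\quad\text{s.t.}\quad J(u^+-u^-)=J\bar u,\quad u^+,u^-\geq0,
\]
is feasible and has optimal value in $[0,1]$. It has $r$ equality constraints, and hence an optimal basic solution with at most $r$ nonzero entries. Take $u(x):=u^+-u^-$.
\end{proof}

\begin{remark}
The number $r$ cannot be lowered for any method whose iterates stay in $\Lev$. In the example $f_i(x)=x_i+\frac12\|x\|^2$ of \cite[Proposition~3.1]{SMAS26}, with $n=r$ and $x^0=0$, we have $G(0)=1/r$. A step $s\neq0$ with fewer than $r$ nonzero entries has $s_i=0$ for some $i$, and then $f_i(s)>f_i(0)$.
\end{remark}

\subsection{The algorithm}

The algorithm keeps a step length $\tau_j$ for each proper block and a step length $\tau_0$ for the joint steps. It also computes the length $\rho$ that the current reserve permits on the selected block. A joint step is tried only if it would be longer than a block step limited by $\rho$.

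\begin{algo}\label{alg:main}
The input consists of $x^0$, $\epsilon>0$ and numbers $\tau_0^0,\dots,\tau_q^0>0$, by default equal to $1$. Initialize $\tau_j\leftarrow\tau_j^0$ for all $j$, and $k\leftarrow0$.
\begin{description}
\item[Step 1.] If $k=0$, let $j\leftarrow1$ and $\rho\leftarrow0$, and go to Step~3.
\item[Step 2.] Visit the proper blocks in nondecreasing order of $\tau_j$, computing
\[
v_j:=\sum_{i=1}^r\gamma_i(d(x^k))\nabla_{(j)}f_i(x^k),
\]
until $\|v_j\|_\infty>\epsilon$. If no block qualifies, return $x^k$. Otherwise, keep this $j$ and let
\[
\rho\leftarrow\frac{\epsilon\,\Psi(x^k)}{16\,p\,\max_i\|\nabla_{(j)}f_i(x^k)\|^2}.
\]
\item[Step 3.] If $\rho<\min\{\tau_j,\tau_0\}$, go to Step~5.
\item[Step 4.] (Block trial.) Let $t\leftarrow\min\{\tau_j,\rho\}$ and $y\leftarrow x^k-tU_jv_j/\|v_j\|$. If $\Psi(y)\geq\Psi(x^k)+\epsilon t/4$, go to Step~6. If not, let $\tau_j\leftarrow t/2$ and go to Step~3.
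\item[Step 5.] (Joint trial.) If $G(x^k)\leq\epsilon$, return $x^k$. Let $t\leftarrow\tau_0$ and $y\leftarrow x^k+t\,u(x^k)$. If $F(y)\leq F(x^k)-(\epsilon t/2)\one$, go to Step~6. If not, let $\tau_0\leftarrow t/2$ and go to Step~3.
\item[Step 6.] Accept $x^{k+1}:=y$, increase $k$ by one and go to Step~1.
\end{description}
\end{algo}

None of the constants $L_{i,j}$, $\beta_{i,j}$, $M$ and $D$ is used by the algorithm.

\section{Convergence analysis}\label{sec:analysis}

We estimate the progress of one step, deduce the complexity bounds, and then prove that the iteration bound cannot be improved.

\subsection{Sufficient decrease}

\begin{lemma}\label{lem:joint}
Let Assumption~\ref{as:holder} hold, let $0<a\leq G(x)$, and let $t>0$ satisfy $L_{i,0}t^{\beta_{i,0}}\leq a/4$ for all $i$. Then $F(x+t\,u(x))\leq F(x)-(at/2)\one$.
\end{lemma}

\begin{proof}
By \eqref{eq:joint} and Lemma~\ref{lem:sparse}, $f_i(x+t\,u(x))\leq f_i(x)-at+at/4$.
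\end{proof}

The corresponding estimate for block steps makes no use of \eqref{eq:joint}. We state it for any positive lower estimate $d$ of $d(x)$, as needed in Theorem~\ref{thm:euclid}.

\begin{lemma}\label{lem:block}
Let Assumption~\ref{as:holder} hold, let $0<d\leq d(x)$ and $j\geq1$, and put $v:=\sum_i\gamma_i(d)\nabla_{(j)}f_i(x)$. Let $0<a\leq\|v\|$ and $\mu\geq\max_i\|\nabla_{(j)}f_i(x)\|$, and let $t>0$ satisfy
\begin{equation}\label{eq:t}
t\leq\frac{a\,\psi(d)}{16p\mu^2}\qquad\text{and}\qquad L_{i,j}t^{\beta_{i,j}}\leq\frac a4,\quad i=1,\dots,r.
\end{equation}
Define $x^+:=x-tU_jv/\|v\|$ and $d^+:=d+h$, where $h_i:=t\langle\nabla_{(j)}f_i(x),v/\|v\|\rangle-at/4$. Then
\[
0<d^+\leq d(x^+)\qquad\text{and}\qquad\psi(d^+)\geq\psi(d)+at/4 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:block} and \eqref{eq:t}, $f_i(x^+)\leq f_i(x)-h_i$, so that $d^+\leq d(x^+)$. Since $a\leq\|v\|\leq\mu$, we have $|h_i|\leq\frac54\mu t$. Together with $d_i\geq\psi(d)$ and \eqref{eq:t}, this gives
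\begin{equation}\label{eq:h}
\frac{|h_i|}{d_i}\leq\frac{5}{64p}\leq\frac1{2(p+2)},\qquad
\frac{(p+1)h_i^2}{d_i}\leq2p\cdot\frac{25}{16}\cdot\frac{\mu^2t^2}{\psi(d)}\leq\frac{at}4 .
\end{equation}
In particular, $d^+>0$. By the first estimate and Bernoulli's inequality, every $\zeta$ between $d_i$ and $d_i^+$ satisfies $\zeta^{-p-2}\leq2d_i^{-p-2}$. Taylor's formula and the second estimate in \eqref{eq:h} then yield
\[
(d_i^+)^{-p}\leq d_i^{-p}-p\,d_i^{-p-1}\Big(h_i-\frac{(p+1)h_i^2}{d_i}\Big)
\leq d_i^{-p}-p\,Z(d)\,\gamma_i(d)\Big(h_i-\frac{at}4\Big).
\]
We have $\sum_i\gamma_i(d)h_i=t\|v\|-at/4\geq3at/4$. Adding over $i$, we find
\[
\psi(d^+)^{-p}\leq\psi(d)^{-p}-p\,Z(d)\,at/2 .
\]
The function $P\mapsto P^{-1/p}$ is convex, and its derivative at $P=\psi(d)^{-p}$ is $-\psi(d)^{p+1}/p$. Therefore $\psi(d^+)\geq\psi(d)+\psi(d)^{p+1}Z(d)\,at/2$, and Lemma~\ref{lem:psi}(b) completes the proof.
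\end{proof}

The bounds below are expressed through the quantities
\[
t_j:=\min_{1\leq i\leq r}\Big(\frac{\epsilon}{4L_{i,j}}\Big)^{1/\beta_{i,j}},\qquad
\underline\tau_j:=\min\Big\{\tau_j^0,\frac{t_j}2\Big\},\qquad
K_j:=\frac{4D}{\epsilon\,\underline\tau_j},\qquad j=0,\dots,q,
\]
and
\[
K_*:=\max_{1\leq j\leq q}K_j,\qquad
\kappa:=\frac{64pM^2}{\epsilon^2},\qquad
E:=3\kappa\ln\Big(1+\frac{K_0}\kappa\Big),\qquad
\Lambda:=\sum_{j=0}^q\log_2\frac{\tau_j^0}{\underline\tau_j}.
\]
For $M=\infty$ we take the limiting value $E=3K_0$. An accepted step is called \emph{long} if it is a block step with $t=\tau_j$, and \emph{short} otherwise.

\begin{lemma}\label{lem:gain}
Under Assumptions~\ref{as:holder} and~\ref{as:gap}, Algorithm~\ref{alg:main} is well defined and has the following properties.
\begin{enumerate}
\item[(a)] Every accepted step increases $\Psi$ by at least $\epsilon t/4$, and $0<\Psi(x^k)\leq D$ for $k\geq1$.
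\item[(b)] At all times $\tau_j\geq\underline\tau_j$ for $j=0,\dots,q$, and at most $\Lambda$ trials are rejected in total.
\item[(c)] A long step on block $j$ increases $\Psi$ by at least $D/K_j$. A short step from $x^k$ increases $\Psi$ by at least $\max\{\Psi(x^k)/\kappa,\,D/K_0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}\leavevmode
\begin{enumerate}
\item[(a)] We argue by induction, starting from $d(x^0)=0$. For a block step, the increase is the acceptance test. For a joint step, it follows from the test and Lemma~\ref{lem:psi}(c). Hence $d(x^k)>0$ for $k\geq1$, so that Step~2 makes sense. The upper bound follows from Lemma~\ref{lem:psi}(a).
\item[(b)] By Lemma~\ref{lem:block} with $d=d(x^k)$ and $a=\epsilon$, a block trial, which always has $t\leq\rho$, is accepted if $t\leq t_j$. By Lemma~\ref{lem:joint}, a joint trial is accepted if $t\leq t_0$. Thus a rejection divides one parameter $\tau_j$ by at least two and leaves it above $t_j/2$.
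\item[(c)] For long steps, combine (a) and (b). A short block step has $t=\rho<\tau_j$, and then $\rho\geq\tau_0$ by Step~3. A joint step has $t=\tau_0>\rho$. In both cases $t=\max\{\rho,\tau_0\}$. The claim follows from (a), (b) and
\begin{equation}\label{eq:rho}
\epsilon\rho/4\geq\Psi(x^k)/\kappa ,
\end{equation}
which holds for $k\geq1$ because $x^k\in\Lev$, and for $k=0$ because $\Psi(x^0)=0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Complexity bounds}

\begin{theorem}\label{thm:iter}
Under Assumptions~\ref{as:holder} and~\ref{as:gap}, Algorithm~\ref{alg:main} returns an $\epsilon$-solution $x^K$, where
\begin{equation}\label{eq:main}
K\leq\min\Big\{\max\{K_*,K_0\},\ \ K_*+3\kappa\ln\Big(1+\frac{K_0}\kappa\Big)\Big\}.
\end{equation}
At most $E$ steps are short, and at most $\kappa+1$ steps are joint. Each joint step changes at most $r$ variables, and every other step changes a single proper block.
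\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gain}, only finitely many trials are rejected, $\Psi$ stays in $[0,D]$, and each accepted step adds at least $D/\max\{K_*,K_0\}$ to it. So the algorithm stops, and the first bound in \eqref{eq:main} holds. Both stopping tests imply $G(x^K)\leq\epsilon$, and $x^K\in\Lev$.

There are at most $K_*$ long steps and at most $K_0$ short ones, which settles the case $M=\infty$. Let $M<\infty$ and $K\geq1$. Then $M\geq G(x^0)>\epsilon$, and so $\kappa\geq1$. Consider
\[
W_k:=\Psi(x^k)+\kappa D/K_0 .
\]
This sequence increases, and $W_K/W_0\leq1+K_0/\kappa$. At a short step, Lemma~\ref{lem:gain}(c) gives
\[
W_{k+1}-W_k\geq\frac12\Big(\frac{\Psi(x^k)}\kappa+\frac D{K_0}\Big)=\frac{W_k}{2\kappa}.
\]
Since $\ln(1+1/(2\kappa))\geq1/(2\kappa+1)\geq1/(3\kappa)$, there are at most $E$ short steps. This proves the second bound in \eqref{eq:main}.

Finally, suppose that there are $N_0\geq1$ joint steps, the last of which starts at $x^k$ and uses the value $t$. As $\tau_0$ never increases, each earlier joint step added at least $\epsilon t/4$ to $\Psi$. From \eqref{eq:rho} and $\rho<t$ we get $(N_0-1)\epsilon t/4\leq\Psi(x^k)<\kappa\epsilon t/4$.
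\end{proof}

Let us compare \eqref{eq:main} with \cite[Theorem~4.2]{SMAS26}. For $\epsilon\in(0,1)$ and $D$ as in Remark~\ref{rem:weaker}, the bound of that theorem is $16c\alpha^{-1}D\epsilon^{-(1+\beta)/\beta}$. Here $\alpha\in(0,1)$, $\beta$ is the minimum of all the $\beta_{i,j}$, and $c$, by its definition in \cite[Lemma~4.3]{SMAS26}, is at least $\max\{1,\frac12(4L_{i,j})^{1/\beta_{i,j}}\}$ for all $i$ and $j\geq0$. With the default input,
\[
K_j=\frac{4D}\epsilon\max\Big\{1,\ 2\max_i\Big(\frac{4L_{i,j}}\epsilon\Big)^{1/\beta_{i,j}}\Big\}\leq16cD\epsilon^{-(1+\beta)/\beta},\qquad j=0,\dots,q.
\]
Thus the first term of the minimum in \eqref{eq:main} already recovers the earlier bound. The second term is the improvement, and the next corollary spells it out.

\begin{corollary}\label{cor:order}
Let Assumptions~\ref{as:holder} and~\ref{as:gap} hold with $M<\infty$, and let $\beta_*:=\min\{\beta_{i,j}:1\leq i\leq r,\ 1\leq j\leq q\}$.
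\begin{enumerate}
\item[(a)] If $\beta_*<1$, then $K=O(\epsilon^{-(1+\beta_*)/\beta_*})$ as $\epsilon\to0$.
\item[(b)] If $\beta_*=1$, then $K=O(\epsilon^{-2}\ln(1/\epsilon))$ as $\epsilon\to0$.
\item[(c)] Let Assumption~\ref{as:all} hold, let all the exponents equal $1$, and let $L\leq L_0$ satisfy $L_{i,j}\leq L$ for $j\geq1$ and $L_{i,0}\leq L_0$. If $\tau_j^0\geq\epsilon/(8L)$ for all $j$, then
\[
K\leq\frac{L\bar D}{\epsilon^2}\Big(32+768\,p\ln\Big(1+\frac{L_0}L\Big)\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
With the $\tau_j^0$ fixed, $K_*=O(\epsilon^{-(1+\beta_*)/\beta_*})$ and $K_0$ is bounded by a power of $1/\epsilon$. Hence $E=O(\epsilon^{-2}\ln(1/\epsilon))$, which gives (a) and (b). In (c), take $D=\bar D$ and, by Lemma~\ref{lem:M}, $M^2=4L\bar D$. Then $K_*\leq32L\bar D/\epsilon^2$, $K_0\leq32L_0\bar D/\epsilon^2$ and $\kappa=256pL\bar D/\epsilon^2$.
\end{proof}

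\begin{remark}\label{rem:example}
The joint exponent can be much smaller than $\beta_*$, even under the hypotheses of \cite{SMAS26}. The following example is in the spirit of Burkholder's separately concave functions \cite{Bur84}. Let $n=q=2$, $b\in(0,1)$ and $\nu:=(4/b)^{1/(1+b)}$. Let $Q$ be the symmetric matrix with eigenvalue $1$ on $(1,1)$ and $\nu$ on $(1,-1)$, and put
\[
w(x):=2\|x\|^{1+b}-\|Qx\|^{1+b},\qquad f(x):=w(x)+\frac4b\big(1+\|x\|^2\big)^{(1+b)/2}.
\]
At $y\neq0$, the Hessian of $\|y\|^{1+b}$ has eigenvalues $(1+b)\|y\|^{b-1}$ and $b(1+b)\|y\|^{b-1}$. Each column of $Q$ has squared norm at least $\nu^2/2$, and $\|Qx\|\leq\nu\|x\|$. Hence, for $x\neq0$ and $l=1,2$,
\[
\partial_l^2w(x)\leq(1+b)\|x\|^{b-1}\big(2-b\,\nu^{1+b}/2\big)=0 .
\]
So the $C^1$ function $w$ is concave in each variable. The second term of $f$ has a bounded Hessian, and thus $f$ satisfies \eqref{eq:block} with exponent $1$. Moreover, $f\geq0$ and $\nabla f$ is H\"older continuous with exponent $b$. No larger joint exponent is possible, since $\nabla f(0)=0$ and $f(x)-f(0)\geq\|x\|^{1+b}$ when $x_1=x_2$.

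If the objectives are translates of $f$, the bound of \cite{SMAS26} is of order $\epsilon^{-(1+b)/b}$, for instance $\epsilon^{-11}$ when $b=1/10$. Corollary~\ref{cor:order}(b) gives $\epsilon^{-2}\ln(1/\epsilon)$.
\end{remark}

\begin{remark}\label{rem:monotone}
If the assignment and the jump in Step~1 are executed for every $k$, all the steps are joint and decrease every objective, and the proof of Lemma~\ref{lem:gain} gives $K\leq K_0$. So the bound of \cite{SMAS26} can be met by a monotone method that changes at most $r$ variables per iteration and needs smoothness only along such steps.
\end{remark}

We count gradients as in \cite{SMAS26}: evaluating $\nabla_{(j)}f_1,\dots,\nabla_{(j)}f_r$ at one point costs $n_j/n$ \emph{gradient equivalents}.

\begin{theorem}\label{thm:eval}
Under Assumptions~\ref{as:holder} and~\ref{as:gap}, a run of Algorithm~\ref{alg:main} uses
\begin{enumerate}
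\item[(a)] at most $1+K+\Lambda$ evaluations of $F$;
\item[(b)] at most $1+\min\{K,\ \bar K+E+\Lambda\}$ gradient equivalents, where $\bar K:=\sum_{j=1}^q(n_j/n)K_j$.
\end{enumerate}
\end{theorem}

\begin{proof}\leavevmode
\begin{enumerate}
\item[(a)] The map $F$ is evaluated at $x^0$ and once per trial, and Lemma~\ref{lem:gain}(b) bounds the number of rejections.
\item[(b)] Gradients are needed only at $x^0,\dots,x^K$, so each of these points costs at most one equivalent. At most $1+E+\Lambda$ iterations are final, end with a short step, or contain a rejection. In any other iteration, the only trial is a long step on some block $j$, and only blocks $l$ with $\tau_l\leq\tau_j$ have been visited. The cost of that iteration is at most
\[
\sum_{l=1}^q\frac{n_l}n\,\frac{\tau_j}{\underline\tau_l}=\frac{\epsilon\tau_j}{4}\,\frac{\bar K}D\leq\big(\Psi(x^{k+1})-\Psi(x^k)\big)\frac{\bar K}D .
\]
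These costs add up to at most $\bar K$.\qedhere
\end{enumerate}
\end{proof}

In \cite[Theorem~4.3(e)]{SMAS26}, the number of gradient equivalents is governed by the worst of all the constants. In item~(b), the constant of a block enters $\bar K$ only in proportion to the size of that block.

For the Euclidean measure, we obtain an average by sampling the blocks in proportion to their constants, as in \cite{Nes12}. Let Assumptions~\ref{as:holder} and~\ref{as:all} hold with $\beta_{i,j}=1$ and $L_{i,j}=L_j$ for $j=0,\dots,q$. Suppose that the proper blocks have equal sizes and that $L_0,\dots,L_q$ and $\bar D$ are known, and put $\bar L:=(L_1+\dots+L_q)/q$.

\begin{algo}\label{alg:rand}
Start from $(x,d)=(x^0,0)$.
\begin{description}
\item[Step 1.] Do the following $\lceil\bar L\bar D/\epsilon^2\rceil$ times. If $G_{\mathrm E}(x)\leq\epsilon$, return $x$. Otherwise, with $a=\epsilon/\sqrt n$ and $t=a/(4L_0)$, replace $(x,d)$ by $(x+t\,u(x),\,d+(at/2)\one)$.
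\item[Step 2.] With probability $1/q$, compute $G_{\mathrm E}(x)$ and return $x$ if $G_{\mathrm E}(x)\leq\epsilon$.
\item[Step 3.] Draw $j\geq1$ with probability $L_j/(q\bar L)$ and compute $v_j:=\sum_i\gamma_i(d)\nabla_{(j)}f_i(x)$. If $v_j\neq0$, replace $(x,d)$ by the pair $(x^+,d^+)$ of Lemma~\ref{lem:block}, with $a=\|v_j\|$, $\mu^2=4L_j\bar D$ and $t=a\psi(d)/(16p\mu^2)$. Go to Step~2.
\end{description}
\end{algo}

\begin{theorem}\label{thm:euclid}
In this setting, Algorithm~\ref{alg:rand} almost surely returns $x\in\Lev$ with $G_{\mathrm E}(x)\leq\epsilon$. It never evaluates $F$, and its expected number of gradient equivalents is at most
\[
3+\frac{\bar L\bar D}{\epsilon^2}\Big(1+1024\,p\ln\Big(1+\frac{16nL_0}{\bar L}\Big)\Big).
\]
\end{theorem}

\begin{proof}
We first check that $0\leq d\leq d(x)$ is preserved, which implies $x\in\Lev$ and $\psi(d)\leq\bar D$. In Step~1, this follows from Lemma~\ref{lem:joint}, because $G(x)>\epsilon/\sqrt n$. In Step~3, Lemma~\ref{lem:block} applies, because $\mu$ is admissible by Lemma~\ref{lem:M} and $L_jt\leq a/64$.

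When Step~1 ends, $\psi(d)\geq\bar L\bar D/(16nL_0)$ by Lemma~\ref{lem:psi}(a). From then on, $\ln\psi(d)$ never decreases, and its total increase is at most $\Theta:=\ln(1+16nL_0/\bar L)$. Step~3 multiplies $\psi(d)$ by at least $1+y_j$, where $y_j:=\|v_j\|^2/(256pL_j\bar D)\leq1$. So, in a pass through Steps~2 and~3 that starts with $G_{\mathrm E}(x)>\epsilon$, the conditional expectation of the increase of $\ln\psi(d)$ is at least
\[
\sum_{j=1}^q\frac{L_j}{q\bar L}\,\frac{y_j}2=\frac{\|\sum_i\gamma_i(d)\nabla f_i(x)\|^2}{512pq\bar L\bar D}>\frac{\epsilon^2}{512pq\bar L\bar D}.
\]
The expected number of such passes is therefore at most $512pq\bar L\bar D\Theta/\epsilon^2$. Every other pass ends the run with probability $1/q$, so the expected number of those is at most $q$. Each pass has conditional expected cost at most $2/q$, and Step~1 costs at most $1+\bar L\bar D/\epsilon^2$.
\end{proof}

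The bounds of \cite{FVV19} and of the Euclidean variant in \cite{SMAS26} are of order $L_{\mathrm{full}}D/\epsilon^2$ gradient equivalents, where $L_{\mathrm{full}}$ is the Euclidean constant on the whole space and $D$ is as in Remark~\ref{rem:weaker}. For quadratics with Hessian $I+\one\one^T$ and blocks of size one, $\bar L=L_0=1$, whereas $L_{\mathrm{full}}=(n+1)/2$. If $r$ is fixed and the initial gaps of the objectives are comparable, the bound of Theorem~\ref{thm:euclid} is then smaller by a factor of order $n/\ln n$.

\subsection{Lower bounds}

A \emph{first-order method} queries points $y^1,y^2,\dots$ and receives, at each of them, the values and the full gradients of all the objectives. Each query is a measurable function of a random seed and of the previous answers. The queries may lie anywhere in $\R^n$, and the output counts as a query.

Fix $r\geq2$, exponents $\beta_*,\beta_0\in(0,1]$ and finite $L,L_0,M,D>0$. Let $\mathcal P$ be the class of problems, of any dimension, with $x^0=0$ and blocks of size one, that admit the bound $M$ and satisfy Assumptions~\ref{as:holder} and~\ref{as:gap} with $(L_{i,j},\beta_{i,j})=(L,\beta_*)$ for $j\geq1$ and $(L_{i,0},\beta_{i,0})=(L_0,\beta_0)$. Put
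\[
\hat K_*:=\frac D\epsilon\Big(\frac L\epsilon\Big)^{1/\beta_*},\qquad
\hat K_0:=\frac D\epsilon\Big(\frac{L_0}\epsilon\Big)^{1/\beta_0},\qquad
\hat\kappa:=\frac{M^2}{\epsilon^2}.
\]

\begin{theorem}\label{thm:lower}
There is $c>0$, depending only on $\beta_*$ and $\beta_0$, with the following property. If $\epsilon\leq cM$ and $\hat K_0\geq\hat K_*\geq1/c$, then for every first-order method there is a problem in $\mathcal P$ on which, with probability at least $1/2$, none of the first
\[
c\,\Big(\hat K_*+\hat\kappa\ln\Big(1+\frac{\hat K_0}{\hat\kappa}\Big)\Big)
\]
queries is an $\epsilon$-solution.
\end{theorem}

With the input $\tau_j^0=t_j/2$, we have $\Lambda=0$, so Algorithm~\ref{alg:main} makes $K+1$ queries. Moreover, $K_*$, $K_0$ and $\kappa$ then equal $\hat K_*$, $\hat K_0$ and $\hat\kappa$ up to factors that depend only on $\beta_*$, $\beta_0$ and $r$. The function $(X,Y)\mapsto X\ln(1+Y/X)$ is nondecreasing in each variable and homogeneous of degree one. Theorems~\ref{thm:iter} and~\ref{thm:lower} therefore match.

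The proof uses a function $g$ that can only be increased by finding $T$ hidden coordinates one after the other, and whose negative curvature fades as its value grows. It is constructed in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
There are absolute constants $c_1>0$ and $C_1\geq1$ such that, for every real $m\geq1$ and integer $T\geq1$, there is $\bar R>0$ with the following property. For every $n>T$ and all distinct $l_1,\dots,l_T\in\{1,\dots,n\}$, there is $g\in C^2(\R^n)$ such that:
\begin{enumerate}
\item[(a)] $g(0)=m$, $m/2\leq g\leq2me^{T/m}$, $\|\nabla g\|_\infty\leq C_1$, and $g(x)=m/2$ if $\|x\|>\bar R$;
\item[(b)] $\langle\nabla^2g(x)v,v\rangle\geq-C_1m\|v\|_1^2/g(x)$ for all $x,v\in\R^n$;
\item[(c)] if $g(x)\geq m$ and $|x_{l_T}|\leq1$, then $\max_l\partial_lg(x)-\min_l\partial_lg(x)\geq c_1$;
\item[(d)] for $k=1,\dots,T$ there is a positive $C^2$ function $g^{[k]}$, not depending on $l_{k+1},\dots,l_T$, that agrees with $g$ near every $x$ for which $\|x\|>\bar R$ or $\max_{h\geq k}|x_{l_h}|\leq1$.
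\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We build one family of problems for each term of the bound. By items (a) and (b) of Lemma~\ref{lem:chain}, for all $x,s\in\R^n$ and $b\in(0,1]$,
\begin{equation}\label{eq:rem}
g(x+s)-g(x)-\langle\nabla g(x),s\rangle\geq-2C_1\min\{\|s\|_1,\|s\|_1^2\}\geq-2C_1\|s\|_1^{1+b}.
\end{equation}

\emph{Family A.} Let $f_i:=-g$ for all $i$. Then $\Lev=\{g\geq m\}$, the partial derivatives are bounded by $C_1$, and item (c) gives $G(x)\geq c_1/2$ whenever $x\in\Lev$ and $|x_{l_T}|\leq1$.

\emph{Family B.} For $z\in\R$ and $s>0$, let
\[
H(z,s):=\max_{|\theta|\leq1}\Big\{\theta z+\frac{1-\theta^2}2\,s\Big\}
=\begin{cases}(z^2+s^2)/(2s),&|z|\leq s,\\ |z|,&|z|>s.\end{cases}
\]
This function is convex and of class $C^1$, with $H_z=\theta$ and $H_s=(1-\theta^2)/2\in[0,\frac12]$, where $\theta$ is the projection of $z/s$ onto $[-1,1]$. Also, $H(z,s)\leq|z|+s/2$. Define
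\[
\mu:=2C_1\sqrt m,\qquad\ell(x):=\mu\langle\one,x\rangle,\qquad f_\pm(x):=\pm2\ell(x)-H(\ell(x),g(x)),
\]
and take $f_1=f_+$ and $f_2=\dots=f_r=f_-$. On all of $\R^n$, the partial derivatives are bounded by $3\mu+C_1/2\leq7C_1\sqrt m$.

We claim that $f_\pm$ is concave in each variable. Restrict all the functions to a line parallel to a coordinate axis. Then $\ell'=\mu>C_1\geq|g'|$, so $|\ell|=g$ at no more than two points. Where $|\ell|>g$, the second derivative of $H(\ell,g)$ vanishes. Where $|\ell|<g$, item (b) shows that it equals
\[
\frac{(\mu-\theta g')^2}g+H_s\,g''\geq\frac{C_1^2m}g-\frac{C_1m}{2g}\geq0 .
\]
Since $H(\ell,g)$ is of class $C^1$, it is convex on the line, which proves the claim. Thus \eqref{eq:block} holds for this family with any constant and any exponent.

Next, $f_\pm(0)=-m/2$, and so
\[
\min_id_i(x)=H(\ell(x),g(x))-2|\ell(x)|-\frac m2\leq\frac{g(x)-m}2-|\ell(x)| .
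\]
On $\Lev$ we thus have $g\geq m$ and $|\ell|\leq g/2$, whence $H_s\geq3/8$. Every convex combination of $\nabla f_+$ and $\nabla f_-$ is the sum of $-H_s\nabla g$ and a multiple of $\one$. By item (c), $G(x)\geq3c_1/16$ whenever $x\in\Lev$ and $|x_{l_T}|\leq1$.

\emph{Common properties.} In both families:
\begin{enumerate}
\item[(i)] $f_i(x+s)\leq f_i(x)+\langle\nabla f_i(x),s\rangle+2C_1\|s\|_1^{1+b}$ for all $x$, $s$ and $b\in(0,1]$;
\item[(ii)] $\min_id_i(x)\leq2me^{T/m}$ for all $x$;
\item[(iii)] if $x\in\Lev$ and $G(x)\leq c_1/6$, then $\|x\|\leq\bar R$ and $|x_{l_T}|>1$.
\end{enumerate}
For Family~B, property (i) follows from the gradient inequality for the convex function $H$, the bounds $0\leq H_s\leq\frac12$, and \eqref{eq:rem}. The remaining assertions are immediate from the above and item (a).

\emph{Hiding the coordinates.} Take an integer $N\geq\max\{2,2T^2\bar R^2\}$ and $n=TN$. Split the indices into $T$ groups of size $N$, and draw $l_k$ uniformly from the $k$-th group, independently for each $k$. Consider the auxiliary run of the method in which the $k$-th query $y^k$ is answered with $g^{[k]}$ in place of $g$. In this run, $y^k$ is independent of $l_k,\dots,l_T$. A vector of norm at most $\bar R$ has at most $\bar R^2$ entries of absolute value larger than $1$. Hence, with probability at least $1-T^2\bar R^2/N\geq1/2$,
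\[
\|y^k\|>\bar R\quad\text{or}\quad\max_{h\geq k}|y^k_{l_h}|\leq1,\qquad k=1,\dots,T.
\]
On this event, item (d) and induction show that the true run makes the same first $T$ queries. By (iii), none of them is a $(c_1/6)$-solution. By Fubini's theorem, the same probability bound holds for some fixed $l_1,\dots,l_T$.

\emph{Scaling.} Let $a:=6\epsilon/c_1$ and replace $F(x)$ by $a\delta F(x/\delta)$, where $\delta>0$. This multiplies the gradients by $a$, so the conclusion now concerns $\epsilon$-solutions. The constant in (i) becomes $2C_1a\delta^{-b}$, and the bound in (ii) becomes $2a\delta me^{T/m}$. Define
\[
\delta_*:=\Big(\frac{2C_1a}L\Big)^{1/\beta_*},\quad
\delta_0:=\Big(\frac{2C_1a}{L_0}\Big)^{1/\beta_0},\quad
Y_*:=\frac D{2a\delta_*},\quad Y_0:=\frac D{2a\delta_0},\quad X:=\Big(\frac M{7C_1a}\Big)^2 .
\]
Up to positive factors that depend only on $\beta_*$ and $\beta_0$, the numbers $Y_*$, $Y_0$ and $X$ equal $\hat K_*$, $\hat K_0$ and $\hat\kappa$. For small $c$, all three are at least $e$.

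For Family~A, choose $\delta=\max\{\delta_*,\delta_0\}$ and $m=T=\lfloor\min\{Y_*,Y_0\}/e\rfloor$. The scaled problem belongs to $\mathcal P$, and $T\geq\min\{Y_*,Y_0\}/(2e)$, which is at least a constant times $\hat K_*$.

For Family~B, choose $\delta=\delta_0$, $m=\min\{X,Y_0/e\}\geq1$ and $T=\lfloor m\ln(Y_0/m)\rfloor\geq1$. Since $m\leq X$ and $me^{T/m}\leq Y_0$, the scaled problem belongs to $\mathcal P$. If $m=Y_0/e$, then $T\geq Y_0/(2e)$. If $m=X$, then $Y_0/X\geq e$ and $T\geq\frac12X\ln(Y_0/X)\geq\frac14X\ln(1+Y_0/X)$. In either case,
\begin{equation}\label{eq:TB}
T\geq\tfrac16X\ln(1+Y_0/X),
\end{equation}
which is at least a constant times $\hat\kappa\ln(1+\hat K_0/\hat\kappa)$. The family with the larger $T$ proves the theorem.
\end{proof}

The objectives in Family~B are unbounded below. A truncation removes this feature and shows that Corollary~\ref{cor:order}(c) is also sharp.

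\begin{corollary}\label{cor:lower}
There is an absolute constant $c>0$ with the following property. Let $r\geq2$, $L_0\geq L>0$ and $\epsilon^2\leq cL\bar D$. For every first-order method, there is a problem that satisfies Assumptions~\ref{as:holder} and~\ref{as:all}, with all exponents equal to $1$, $L_{i,j}=L$ for $j\geq1$ and $L_{i,0}=L_0$, on which, with probability at least $1/2$, none of the first $cL\bar D\epsilon^{-2}\ln(1+L_0/L)$ queries is an $\epsilon$-solution.
\end{corollary}

\begin{proof}
Take the scaled Family~B with $\beta_0=1$, joint constant $L_0/2$, $D=\bar D/4$ and $M^2=LD$. For small $c$ we have $X,Y_0\geq e$, and \eqref{eq:TB} gives the stated number of queries. Before scaling, $f_\pm\geq-3|\ell|-g/2\geq-2g$ on $\Lev$. After scaling, therefore, $f_i\geq-2D$ on $\Lev$.

Let $\vartheta$ be the $C^1$ function that is the identity on $[-2D,\infty)$, quadratic on $[-3D,-2D]$ and constant on $(-\infty,-3D]$. Then $\vartheta\geq-5D/2$, $0\leq\vartheta'\leq1$, and $\vartheta'$ is $(1/D)$-Lipschitz. The objectives $\vartheta\circ f_i$ satisfy Assumption~\ref{as:all}. They have the same set $\Lev$ and the same gradients on it, and hence the same $\epsilon$-solutions. Their values and gradients can be computed from those of the $f_i$, so the lower bound carries over.

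It remains to check Assumption~\ref{as:holder}. If $f_i(x+s)\leq f_i(x)+\langle\nabla f_i(x),s\rangle+\sigma$ with $\sigma\geq0$, then $\|\nabla f_i\|_\infty\leq M$ gives
\begin{align*}
\vartheta(f_i(x+s))&\leq\vartheta\big(f_i(x)+\langle\nabla f_i(x),s\rangle\big)+\sigma\\
&\leq\vartheta(f_i(x))+\langle\nabla(\vartheta\circ f_i)(x),s\rangle+\frac L2\|s\|_1^2+\sigma .
\end{align*}
We may take $\sigma=0$ along the coordinates and $\sigma=(L_0/2)\|s\|_1^2$ in general.
\end{proof}

The lower bound of \cite{Sam26} embeds a scalar problem, and so cannot exceed the scalar complexity. Family~B exploits the requirement $x\in\Lev$ instead. The two objectives confine the solutions to the narrow region $|\ell|\leq g/2$, in which the curvature of $H$ masks that of $g$ along every coordinate.

\section{Conclusions}\label{sec:concl}

For a fixed number of objectives, we determined up to a constant factor the cost of finding an $\epsilon$-Pareto stationary point that worsens no objective, under blockwise and sparse joint H\"older conditions. The cost is the sum of the blockwise term $K_*$, familiar from the scalar case, and the term $\kappa\ln(1+K_0/\kappa)$, which is caused by the need to protect every objective. Algorithm~\ref{alg:main} attains it with single-block steps and joint steps in at most $r$ variables. When $M$ is finite, the joint exponent in the bound of \cite{SMAS26} no longer affects the power of $\epsilon$.

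Some questions remain. Our lower bounds concern the one-sided conditions of Assumption~\ref{as:holder} in unrestricted dimension, and do not cover two-sided H\"older continuity of the partial gradients. We do not know whether the factor $\ln r$ in $\kappa$ is necessary. Extensions to the quadratic models of \cite{SMAS26} and to the composite problems of \cite{AAKS26} are also left open.

\appendix

\section{Construction of the hard function}\label{app:chain}

The function of Lemma~\ref{lem:chain} is a chain whose links have geometrically increasing lengths. It is defined implicitly, so that the short links, which are the most curved, are switched off when its value is large. Below, $C$ denotes absolute constants.

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $\lambda_k:=e^{k/m}$ and $\xi:=1/\lambda_T\in(0,1)$. Since $m\geq1$,
\begin{equation}\label{eq:geo}
\lambda_{k+1}\leq e\lambda_k,\qquad\lambda_1+\dots+\lambda_k\leq\frac{\lambda_k}{1-e^{-1/m}}\leq2m\lambda_k .
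\end{equation}
We choose four functions of one variable.
\begin{itemize}
\item A fixed smooth $\omega:\R\to[0,1]$, equal to $1$ on $[-2,2]$ and to $0$ outside $(-3,3)$.
\item $\phi:=\eta_0\arctan$, where $\eta_0\in(0,\frac12]$ is fixed so that $e\sup|\omega'|\sup|\phi|\leq\frac12$.
\item $\chi\in C^2$ with $\chi(0)=0$, $0\leq\chi'\leq1$ and $\chi''\geq-2$, such that $\chi'=1$ on $[-3,-2]\cup[1+\xi,3]$ and $\chi'=0$ on $[-1,1]$ and outside $[-4,4]$. It exists because $\chi'$ has to decrease only on $[-2,-1]$ and $[3,4]$. Note that $|\chi|\leq3$, and $\chi\leq\xi$ on $(-\infty,1+\xi]$.
\item A convex $S\in C^2$ with $S(t)=m/2$ for $t\leq0$ and $S(t)=t$ for $t\geq m$. Then $0\leq S'\leq1$, and $S(t)<m$ for $t<m$.
\end{itemize}
The link function is
\[
\Gamma(a,b):=\chi(b)+(1-\omega(a))\,\phi(b).
\]
It satisfies $\Gamma(a,0)=0$, $|\Gamma|\leq4$, $\|\nabla\Gamma\|\leq C$ and $\nabla^2\Gamma\succeq-CI$, and it vanishes on $[-1,1]^2$. Put
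\[
\eta:=\min\Big\{\frac1{24},\ \frac1{16\sup|\omega'|}\Big\},\qquad c_0:=\frac{\eta\eta_0}5 .
\]
Choose $R$, depending only on $m$ and $T$, so large that $\bar R:=R\sqrt{2m\lambda_T}$ satisfies
\begin{equation}\label{eq:R}
\frac{2\bar R}{R^2}\leq\frac{c_0}4,\qquad\frac2{R^2}\leq\frac1{2\lambda_T}.
\end{equation}
With $z_0:=3$ and $z_k:=x_{l_k}/\lambda_k$ for $k\geq1$, define, for $s>0$,
\[
A(x,s):=m-\frac{\|x\|^2}{R^2}+\eta\sum_{k=1}^T\lambda_k\,\omega\Big(\frac s{m\lambda_k}\Big)\,\Gamma(z_{k-1},z_k).
\]

By \eqref{eq:geo}, $A(x,s)\leq2m\lambda_T-\|x\|^2/R^2$, which is negative for $\|x\|>\bar R$. The $k$-th term of the sum and its derivatives vanish unless $1/\lambda_k<3m/s$. Its derivatives with respect to $s$ vanish unless $2<s/(m\lambda_k)<3$, which holds for at most $m\ln(3/2)+1\leq2m$ indices. Each variable occurs in at most two terms. Writing $A_s$ and $A_{ss}$ for the derivatives in $s$, we deduce that
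\begin{equation}\label{eq:As}
|A_s|\leq8\eta\sup|\omega'|\leq\frac12,\qquad|A_{ss}|\leq\frac Cs,\qquad\|\nabla_xA_s\|_\infty\leq\frac Cs .
\end{equation}
Likewise, using \eqref{eq:R}, for $\|x\|\leq\bar R$ and $s\leq2m\lambda_T$,
\begin{equation}\label{eq:Ax}
\|\nabla_xA\|_\infty\leq C,\qquad\nabla_x^2A\succeq-\frac{Cm}s\,I .
\end{equation}

The map $s\mapsto S(A(x,s))$ is a contraction on $(0,\infty)$ with values in $[m/2,2m\lambda_T]$. Let $g(x)$ be its unique fixed point:
\begin{equation}\label{eq:fix}
g(x)=S\big(A(x,g(x))\big).
\end{equation}
By the implicit function theorem, $g\in C^2$ and
\begin{equation}\label{eq:grad}
\nabla g=\frac{S'\,\nabla_xA}{1-S'A_s},\qquad\frac12\leq1-S'A_s\leq\frac32 .
\end{equation}
\begin{enumerate}
\item[(a)] Since $A(0,s)=m$, we have $g(0)=m$. For $\|x\|>\bar R$, we have $A<0$, and so $g=m/2$. For the other $x$, the gradient bound follows from \eqref{eq:Ax} and \eqref{eq:grad}.

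\item[(b)] We may assume that $\|x\|\leq\bar R$. Let $g'$ and $g''$ be the derivatives of $g$ in the direction $v$, so that $|g'|\leq C\|v\|_1$. Differentiating \eqref{eq:fix} twice and dropping the nonnegative term that contains $S''$, we obtain
\[
(1-S'A_s)\,g''\geq S'\Big(\langle\nabla_x^2A\,v,v\rangle+2\langle\nabla_xA_s,v\rangle g'+A_{ss}(g')^2\Big).
\]
By \eqref{eq:As} and \eqref{eq:Ax} with $s=g(x)$, the right-hand side is at least $-Cm\|v\|_1^2/g(x)$.

\item[(c)] Since $g(x)\geq m$, we have $\|x\|\leq\bar R$, $A(x,g(x))=g(x)$ and $S'=1$. Let $k$ be the largest index with $z_k\notin(-2,1+\xi)$. It exists because $z_0=3$, and $k<T$ because $|z_T|<1$. For $h\geq k+2$, we have $\omega(z_{h-1})=1$, so that $\Gamma(z_{h-1},z_h)=\chi(z_h)\leq\xi$. By \eqref{eq:geo},
\[
g(x)\leq m+8\eta m\lambda_{k+1}+2\eta m\lambda_T\xi\leq m+(8e+2)\eta m\lambda_k\leq2m\lambda_k .
\]
Hence $\omega(g(x)/(m\lambda_h))=1$ for all $h\geq k$.

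Suppose first that $|z_k|<3$. Then $k\geq1$ and $\chi'(z_k)=1$, and the last term of $A$ contributes to $\partial_{l_k}A$ the amount
\[
\eta\Big(1+(1-\omega(z_{k-1}))\phi'(z_k)-e^{1/m}\omega'(z_k)\phi(z_{k+1})\Big)\geq\frac\eta2\geq c_0 .
\]
Suppose now that $|z_k|\geq3$. Then $\omega(z_k)=0$. Since $|z_{k+1}|<2$, we have $\omega'(z_{k+1})=0$, and the contribution to $\partial_{l_{k+1}}A$ is
\[
\eta\big(\chi'(z_{k+1})+\phi'(z_{k+1})\big)\geq\frac{\eta\eta_0}5=c_0 .
\]
By \eqref{eq:R}, the term $-\|x\|^2/R^2$ changes each partial derivative by at most $c_0/4$. Thus some entry of $\nabla_xA$ is at least $3c_0/4$. An entry whose index is not among $l_1,\dots,l_T$ is at most $c_0/4$, and there is one because $n>T$. By \eqref{eq:grad}, item (c) holds with $c_1=c_0/3$.

\item[(d)] Define $g^{[k]}$ by \eqref{eq:fix}, keeping only the first $k$ terms of the sum in $A$ and all the parameters unchanged. The estimates that justify this definition remain valid. If $\|x\|>\bar R$, both functions equal $m/2$ near $x$. If $|x_{l_h}|\leq1$ for all $h\geq k$, then $|z_h|<1$ for these $h$ in a neighborhood of $x$. The deleted terms vanish there for every $s$, so the two fixed points coincide.\qedhere
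\end{enumerate}
\end{proof}

\end{document}
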